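# No New Equations for Free

Claude

*Autonomous unpublished manuscript*

### Which ν-Rules a Predicative Library Can Provide

**Abstract.** Allais, McBride and Boutillier make seven laws of lists definitional by modifying the conversion test. Could a cleverer definition of lists do the same job? For the two monoid laws it can: difference lists satisfy them. We show that this is the limit. We work in intensional Martin-Löf type theory with predicative universes and η-rules for functions, pairs and unit. Consider any representation of lists which maps a universe to itself, has operations polymorphic over that universe, and keeps the defining equations of map, append and fold. It satisfies *none* of the other five laws definitionally.

Under the same requirements, we determine exactly which finitary datatypes can be given definitional functor laws, and which finitary free monads definitional monad laws. Even the option type fails. The lower bounds take the standard normalization theorem as given, and use a set model built from inaccessible cardinals.

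## 1 Introduction

A programmer whose typechecker refuses to identify `map f (map g xs)` with `map (f ∘ g) xs` has two options. She may ask for a new typechecker, or she may write a new library, representing lists so cunningly that the old one sees the equation by itself. In either case she expects her programs to go on computing, so the equations of Table 1 should remain definitional.

```
map f []     ≡ []       map f (a :: xs)    ≡ f a :: map f xs
[] ++ ys     ≡ ys       (a :: xs) ++ ys    ≡ a :: (xs ++ ys)
fold c n []  ≡ n        fold c n (a :: xs) ≡ c a (fold c n xs)
```
*Table 1: δι-rules, which a library must keep*

Allais, McBride and Boutillier [5] take the first option. They add the seven *ν-rules* of Table 2 to a simply typed calculus and decide the resulting theory. Laurent, Lennon-Bertrand and Maillard [15] carry the functor laws over to dependent types, and AdapTT [4] organizes a whole type theory around them.

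| Name | Law | Available from a library? |
|---|---|---|
| unit | `xs ++ [] ≡ xs` | yes |
| assoc | `(xs ++ ys) ++ zs ≡ xs ++ (ys ++ zs)` | yes |
| map-id | `map id xs ≡ xs` | no |
| map-map | `map f (map g xs) ≡ map (f ∘ g) xs` | no |
| map-append | `map f (xs ++ ys) ≡ map f xs ++ map f ys` | no |
| fold-map | `fold c n (map f xs) ≡ fold (c ∘ f) n xs` | no |
| fold-append | `fold c n (xs ++ ys) ≡ fold c (fold c n ys) xs` | no |

*Table 2: ν-rules, and our verdict on each*

The second option has a good record too. Hughes's difference lists [13] make the monoid laws definitional, which Swierstra [17] exploits in dependently typed programming. The Church encoding [7], familiar from short-cut deforestation [11], satisfies all thirteen equations by βη alone. Kaposi and Pujet [14] strictify the substitution calculus of type theory itself by a change of representation. One might suspect that ν-rules merely spare us some ingenuity.

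Church lists, however, live one universe above the types they can be folded into. They cannot be folded into lists, whereas the lists of [5] can. We therefore ask that a *library* stay within one universe, and that its operations be polymorphic over it. This paper shows that difference lists are then optimal: each of the five other laws is impossible *on its own*. The library may use large elimination, W-types, identity types, higher universes in its internals, and postulated function extensionality.

The closest earlier observation we know is due to Laurent et al. [15, §3.1], who find that the encoding of inductive types by W-types interacts poorly with functor laws. That concerns one encoding, and we must account for all of them. Theorems about all encodings are known for impredicative systems, where the missing feature is a computing recursor [16] or an induction principle [10]. We know of no earlier one for functor or fusion laws.

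**Contents.** Section 2 fixes the type theory and the notion of library. Section 3 builds a model which tells us what parts of a term can affect its result. We refute the two append laws in Section 4 and the three map laws in Section 5. Section 6 completes the classification for other datatypes, and Section 7 shows what can be gained by relaxing our requirements.

## 2 Our Setting

**Types.** The theory 𝒯 is intensional Martin-Löf type theory with a predicative hierarchy U₀ : U₁ : …, with Π, Σ and 1, and with the following inductive types: the empty type, binary sums, ℕ, lists, W-types and identity types. Each has its dependent eliminator into every universe; for identity types we take the based one. A type is *negative* if it is convertible to a Π, a Σ or 1. We fix one universe U = Uᵢ.

**Terms.** Terms are fully annotated, so that each subterm comes with its context and type. Annotations do not count as subterms, although the motives of eliminators do. When we speak of the occurrences of a variable, we ignore annotations.

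An *elimination* is an application, a projection or an inductive eliminator. A term is *stuck* if it is a variable under a possibly empty stack of eliminations. We write C[u₁, …, uᵣ] to single out disjoint occurrences of subterms, and call the remainder C the *skeleton*. The uⱼ may mention variables bound in C, which we call *local*.

**Judgmental Equality.** The relation ≡ is generated by the βι-rules and by the η-rules for Π, Σ and 1. A term is *normal* if it has no βι-redex and each of its stuck subterms either is the principal argument of an elimination or has a non-negative type. We use the normalization theorem in the following form.

**Fact 2.1 (Normalization).** *Every term t is brought to a normal form nf(t) by finitely many βι-contractions and η-expansions. Each step preserves typing and ≡, and the principal argument of an elimination is never expanded. Convertible normal forms are identical up to conversion of annotations.*

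For Π, Σ, 1, ℕ and universes, Felicissimo, Lennon-Bertrand and Leray [9, §4] derive this from the existence of normal forms and the injectivity of type formers, which are established by the methods of [2, 8]. Published proofs each treat their own selection of inductive types, and we take Fact 2.1 as given for 𝒯. Our lower bounds need no particular inductive type, so they hold for every selection for which the Fact does.

We write = for identity up to conversion of annotations. Three consequences follow by inspecting the permitted steps.

- **(N1)** Normalization keeps a root which is a λ, a pair, a constructor or a type former, and normalizes the subterms beneath it. A stuck term of non-negative type keeps its variable and the shape of its stack.
- **(N2)** Renaming a variable to another of the same type preserves and reflects normality. Indeed, by (N1), it does not change which types are negative.
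- **(N3)** Let α, β, γ be type variables, and let aⱼ : α, f : α → β and k : β → γ be variables. The properties "f occurs only in subterms f aⱼ with j ≤ m" and "k occurs only in subterms k (f s)" each pass from t to nf(t).

**Datatypes.** A *signature* is a finite list of constructors. Each takes p parameter arguments and q recursive arguments, and at least one has q = 0. A *tree* τ is a finite tree of constructors, and its *width* is its number of parameter positions. We write τ(a₁, …, aₘ) for the result of filling these from left to right.

A signature is *narrow* if either every tree has width 0, or there is a K such that every tree has width between 1 and K. Lists, nonempty lists and the option type are not narrow.

**Definition (Library).** A *library* for a signature is a term L : U → U together with terms for the constructors, for map and for fold. These are polymorphic over U in their element and result types, and satisfy

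```
map f  (con a₁ … a_p x₁ … x_q) ≡ con (f a₁) … (f a_p) (map f x₁) … (map f x_q)
fold φ (con a₁ … a_p x₁ … x_q) ≡ φ_con a₁ … a_p (fold φ x₁) … (fold φ x_q)
```

A *list library* also provides ++ and satisfies all of Table 1. A library may use postulates which hold in the set model of Section 3, such as function extensionality and uniqueness of identity proofs.

A library *satisfies* a law if the law holds judgmentally when all its types and terms are variables. For a general signature, fold-map reads fold φ (map f x) ≡ fold φ′ x, where each branch of φ′ first applies f to its parameter arguments.

**Remark.** We ask neither for an induction principle nor that L A be free of junk. Either demand would only make the lower bounds weaker.

**Proposition 2.2 (after Hughes [13]).** *Some list library satisfies unit and assoc.*

*Proof.* Take L A = List A → List A. Let [] be the identity, let a :: l be λz. cons a (l z), and let ++ be composition. Define fold c n l as the native fold of l nil, and map f as fold (λa r. f a :: r) []. All eight equations hold by βιη. ∎

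## 3 Colouring Machinery

Both lower bounds rest on one intuition. A value of type L α cannot quantify over U, so it cannot carry information about an unrelated type γ : U. Whatever is handed to it is useless for producing a γ.

With dependent types this cannot be read off the syntax, since the type of a subterm may mention γ in irrelevant ways. We make it precise with a model in two layers. Every term has a *shadow*, its ordinary set-theoretic value [3], and a *decoration* lying over that shadow. The second layer is a variant of the unary parametricity interpretation [6] in which types depend on shadows alone.

### 3.1 Shadows

Fix inaccessible cardinals κ₀ < κ₁ < …. We generate sets of codes Codeₙ, each code A having a set of elements El(A) of rank below κₙ. The codes in Codeₙ are:

- an *atom* g_ξ for each ordinal ξ < κₙ, with a single element ⋆;
- codes for 0, 1 and ℕ, and for each j < n a code uⱼ with El(uⱼ) = Codeⱼ;
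- A + B, List(A) and Id(A, s, t), for codes A, B and s, t ∈ El(A);
- Π(A, B), Σ(A, B) and W(A, B), for a code A and a function B : El(A) → Codeₙ.

Elements are the usual set-theoretic ones. In particular, El(Id(A, s, t)) is {⋆} if s = t and is empty otherwise. Interpreting types by codes gives the shadow ⟦t⟧ of each term. The immediate *subcodes* of a code are the A, B or B(s) displayed above, and uⱼ has none.

**Lemma 3.1.** *For every code in Codeᵢ, some atom in Codeᵢ is not among its hereditary subcodes.*

*Proof.* Each code has fewer than κᵢ immediate subcodes. By induction and the regularity of κᵢ, it has fewer than κᵢ hereditary ones, itself included. There are κᵢ atoms. ∎

This lemma is where we use the requirement that the library stay in U. Fix L : U → U and values for its postulates. Choose an atom in Codeᵢ which does not appear in the code ⟦L⟧(ℕ), and call it *marked*. From now on, contexts begin with the postulates and with

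α, β, γ : U,  a₁, …, aₘ : α,  f : α → β,  c : γ → γ → γ,

where m is as large as needed. A shadow environment is *standard* if the postulates have their fixed values, α and β are the code of ℕ, each aⱼ is j, f is the identity and γ is the marked atom. We consider only standard environments.

### 3.2 Decorations

**Definition.** For s ∈ El(A), the set D(A, s) is defined by recursion on A, with an inner recursion on s for lists and W-types.

```
D(marked atom, ⋆)    = {0, 1}
D(Π(A,B), h)         = ∏_{s ∈ El(A)} ( D(A,s) → D(B(s), h(s)) )
D(Σ(A,B), (s,t))     = D(A,s) × D(B(s), t)
D(A + B, inl s)      = D(A,s)             and likewise for inr
D(List(A), cons s l) = D(A,s) × D(List(A), l)
D(W(A,B), sup s h)   = D(A,s) × ∏_{p ∈ El(B(s))} ( D(B(s),p) → D(W(A,B), h(p)) )
```

In all remaining cases, which include universes and identity types, D is a singleton. By induction, every D(A, s) is nonempty, and it is a singleton if the marked atom does not appear in A.

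**Lemma 3.2.** *Given shadows and decorations for its free variables, each term t : T has a decoration ⟨t⟩ ∈ D(⟦T⟧, ⟦t⟧). This assignment commutes with substitution and respects ≡.*

*Proof.* We proceed by induction on t. A variable has its given decoration, and a type has the only possible one. An abstraction is sent to the function which takes a shadow and a decoration for the bound variable to the decoration of the body. We put ⟨t u⟩ = ⟨t⟩(⟦u⟧)(⟨u⟩). Pairs and constructors tuple the decorations of their arguments, and projections select from the tuple.

An inductive eliminator is interpreted by recursion on the shadow of its principal argument. That shadow is a constructor applied to values, and its decoration is a tuple of decorations of those values. We pass these to the appropriate branch, along with the results of the recursive calls. For identity types, a proof has a shadow only when the endpoints have equal shadows. The two instances of the motive then have the same code, and we return the decoration of the branch.

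Commutation with substitution follows by the same induction. The βι-rules then hold by these defining clauses. The η-rules hold because D at Π, Σ and 1 consists of functions, pairs and a single point. ∎

We always decorate c by addition modulo 2. A variable k of type α → γ or β → γ has only one shadow. Its decorations amount to functions ℕ → {0, 1}, which we call *colourings* of k.

**Definition.** A term t : T is *quiet* if D(⟦T⟧, ⟦t⟧) is a singleton in every standard environment for its context.

**Lemma 3.3.**
1. *Every term of type L α or L β is quiet.*
2. *Quietness is preserved by conversion, weakening and substitution for local variables. It is preserved and reflected by renaming k′ : α → γ to k : α → γ.*
3. *If t is quiet, so are its applications and projections. If a constructor application is quiet, so are its arguments.*

*Proof.* The first item is the choice of the marked atom. The second holds because quietness depends only on shadows, and k and k′ have the same shadow. For the third, recall that every D is nonempty. A product of nonempty sets is a singleton only if each factor is. A set of functions with nonempty domain is a singleton only if its codomain is. ∎

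**Lemma 3.4 (Independence).** *Let t = C[u₁, …, uᵣ] with every uⱼ quiet, let J ⊆ ℕ, and fix shadows for the free variables of t. Suppose that each occurrence of k in C heads an application k s with ⟦s⟧ ∈ J, whatever the shadows of the local variables. Then ⟨t⟩ does not depend on the colouring of k outside J.*

*Proof.* Take two colourings which agree on J. By induction on C, each subterm receives the same decoration from both, for all shadows and decorations of the local variables. A quiet uⱼ has only one possible decoration. An application k s receives the colour of ⟦s⟧ ∈ J. Other variables are unaffected. Any other node computes its decoration from shadows and from the decorations of its immediate subterms. ∎

## 4 The Append Laws

The source of the trouble is the innocent equation [] ++ y ≡ y. It lets us undo the substitution of x ++ y for y. A substitution which can be undone cannot unblock any computation, so it leaves the skeleton of a normal form in place. That skeleton has no room for a second traversal.

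**Definition.** In a normal form, a *probe* of a variable y is an occurrence of y together with the longest run of applications and projections above it in its stack.

A probe is either a whole stuck term or the principal argument of an inductive eliminator. Its type is therefore non-negative, and it is itself normal.

**Example.** For difference lists, fold (c ∘ k) n y normalizes to a native fold of the probe y nil, and k lies in the skeleton. For Church lists, the whole normal form is a probe and k lies inside it. Lemmas 3.3 and 3.4 say that in a library, such an occurrence of k would be wasted.

**Theorem 4.1.** *Let W be a type, and let*

e : L α,  + : L α → L α → L α,  ⊕ : W → W → W,  Φ : (α → γ) → L α → W

*be terms such that, for fresh variables k, x, y and w,*

e + y ≡ y,  Φ k e ⊕ w ≡ w,  Φ k (x + y) ≡ Φ k x ⊕ Φ k y.

*Then the decoration of R = Φ k′ x ⊕ Φ k y does not depend on the colouring of the fresh variable k′.*

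*Proof.* Write nf(Φ k y) = C[h₁, …, hᵣ], where the hⱼ are the outermost probes of y. Let σ substitute x + y for y, and let ζ substitute e for x. For every term t which does not mention x, we have tσζ ≡ t.

**The skeleton survives σ.** Let T be a non-negative type which does not mention x. Then Tσ is non-negative, since otherwise T ≡ Tσζ would be negative. Put hⱼ′ = nf(hⱼσ). If hⱼ′ were headed by a constructor or a type former, then hⱼ ≡ hⱼ′ζ would contradict (N1). So hⱼ′ is stuck, and has a non-negative type. Plugging these terms into C thus creates no redex and calls for no η-expansion. Hence

nf(Φ k (x + y)) = C[h₁′, …, hᵣ′].

Each hⱼσ consists of applications and projections of x + y, so hⱼ′ is quiet by Lemma 3.3.

**The right-hand side has the same skeleton.** By (N2), nf(R)[k/k′] is normal. By the third hypothesis, it is the normal form just displayed. Therefore

nf(R) = C′[v₁, …, vᵣ],  where C′[k/k′] = C and vⱼ[k/k′] = hⱼ′.

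Each vⱼ is quiet by Lemma 3.3(2).

**That skeleton does not contain k′.** Put N = C′[nf(v₁ζ), …, nf(vᵣζ)], with ζ also applied to the annotations of C′. By the second hypothesis, N ≡ Rζ ≡ Φ k y. The term nf(vⱼζ)[k/k′] is normal and convertible to hⱼσζ, so it equals hⱼ. It follows that N[k/k′] = C[h₁, …, hᵣ]. By (N2), N is normal, and so N = nf(Φ k y). In particular, k′ does not occur in C′.

We conclude by Lemma 3.4, applied to k′ with J = ∅. ∎

**Corollary 4.2.** *No list library satisfies fold-append, and none satisfies map-append.*

*Proof.* Take e = [] and let + be ++.

For fold-append, take W = γ → γ, let ⊕ be composition, and put Φ k x = λn. fold (c ∘ k) n x. For map-append, take W = L γ, let ⊕ be ++, and put Φ = map. In both cases Table 1 supplies the first two hypotheses of Theorem 4.1, and the law supplies the third.

Now instantiate x by [a₁] and y by []. In the first case R becomes c (k′ a₁). In the second it becomes [k′ a₁], so that λn. fold c n R becomes c (k′ a₁). The decoration of this term depends on the colour which k′ gives to 1, a contradiction. ∎

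## 5 The Map Laws

This time the obstacle is one of counting. For map to fuse with its surroundings, the elements must be exposed in a normal form, and a normal form can expose only finitely many. The defining equations of map then force each exposed position to hold one fixed element of the input. We give the argument for an arbitrary signature.

Let x : L α, and let k have type α → γ or β → γ. We write bⱼ for aⱼ in the first case and for f aⱼ in the second, so that ⟦bⱼ⟧ = j. For a tree τ of width m, the substitution θ_τ replaces x by τ(a₁, …, aₘ).

**Definition.** A *collector* is a term Ψ : γ → γ such that, for every tree τ of width m,

Ψθ_τ ≡ c (k b₁) ∘ … ∘ c (k bₘ).

It is *sparse* if there is a number K with the following property. For every tree τ of width m, we have Ψ ≡ C[u₁, …, uᵣ] where

- every uⱼ is quiet;
- k occurs at most K times in C;
- each such occurrence heads an application k s with sθ_τ ≡ bⱼ for some j ≤ m.

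**Example.** For a function h into γ, let col h be the fold at type γ → γ whose branches send parameters v₁, …, v_p and recursive results r₁, …, r_q to

c (h v₁) ∘ … ∘ c (h v_p) ∘ r₁ ∘ … ∘ r_q.

The defining equations make collectors of col id (map k x), col k (map f x) and col id (map k (map f x)).

**Lemma 5.1.** *If a library has a sparse collector, its signature is narrow.*

*Proof.* Give x the shadow of τ(a₁, …, aₘ). The decoration of Ψ then adds the colours of 1, …, m to its argument, modulo 2. It therefore depends on each of these colours. By Lemma 3.4 it depends on at most K colours. Hence m ≤ K.

Suppose that some tree has width 0. The skeleton associated with that tree contains no k at all. By Lemma 3.4, ⟨Ψ⟩ is independent of the colouring for *every* shadow of x. So no tree has positive width. ∎

### 5.1 Identity

**Lemma 5.2.** *If a library satisfies map-id, then col id (map k x) is sparse.*

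*Proof.* Let M = nf(map k x), where k : α → γ. Every occurrence of k in M has the form k s. The argument s is stuck, and no elimination is applied to k s, because α and γ are variables.

Replace γ by α, and each k s by s. This sends stuck normal terms to stuck terms and keeps all other heads. By (N1) it keeps non-negative types non-negative, so the result is normal. It is convertible to map id x, and therefore equals nf(x).

Outside its probes of x, the term nf(x) consists only of λs, pairs and ⟨⟩. Consequently M = C[h₁, …, hᵣ], where the hⱼ are probes of x, and C consists of λs, pairs, ⟨⟩ and applications of k directly to a probe. The probes are quiet by Lemma 3.3. Let K count the occurrences of k in C.

Take a tree τ and an occurrence k h in C. Only λs and pairs lie above it, so by (N1) the term k nf(hθ_τ) is a subterm of nf(Mθ_τ). But Mθ_τ ≡ τ(k a₁, …, k aₘ). By (N3), k occurs in this normal form only as k aⱼ. Hence hθ_τ ≡ aⱼ for some j ≤ m. Finally, wrapping C in col id adds no occurrence of k. ∎

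### 5.2 Fusion

For the two fusion laws, we must follow the pieces of map f x while a client takes it apart. The idea of tracking the boundary between a library and its client through reduction comes from Grossman, Morrisett and Zdancewic [12].

Fix a tree τ of width m, and write θ for θ_τ.

**Definition.** A term u is *tame* if f occurs in nf(uθ) only in subterms f aⱼ with j ≤ m. A term is *sealed* if it can be written C[u₁, …, uᵣ], where f does not occur in C and every uⱼ is both quiet and tame.

By (N3), u is tame as soon as *some* term convertible to uθ mentions f only in that way. It follows that sealed terms are tame, and that tameness is preserved by substituting tame terms for local variables. By (N1), the arguments of a tame constructor application are tame.

**Lemma 5.3.** *The normal form of a sealed term is sealed.*

*Proof.* By the remarks above and Lemma 3.3(2), sealed terms are closed under substitution of sealed terms for local variables. We check that each step of Fact 2.1 preserves sealing.

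A step within some uⱼ, including at its root, replaces it by a convertible term. An η-expansion in C adds no f to the skeleton. There remain the contractions whose elimination node lies in C.

- If the root of the principal argument lies in C too, the contractum is assembled from sealed terms by term formers and substitution. It is sealed.
- If the principal argument is some uⱼ, and the elimination is an application or a projection, then the whole redex is quiet by Lemma 3.3(3). It is tame because it is sealed. We take its contractum as one of the new distinguished subterms.
- If the principal argument is some uⱼ, and the elimination is an inductive eliminator, then uⱼ is a constructor application. Its arguments are quiet and tame. We move the constructor into the skeleton and are back in the first case. ∎

**Lemma 5.4.** *A library which satisfies fold-map or map-map has a sparse collector.*

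*Proof.* Let k : β → γ. Take Ψ = col k (map f x) for fold-map, and Ψ = col id (map k (map f x)) for map-map. The law converts Ψ to a term in which k occurs only within λa. k (f a). By (N3), every occurrence of k in nf(Ψ) has the form k (f t). Let K be their number, which does not depend on τ.

The subterm map f x is quiet, since it has type L β. It is tame, since (map f x)θ ≡ τ(f a₁, …, f aₘ). So Ψ is sealed, and Lemma 5.3 gives a sealed decomposition nf(Ψ) = C[u₁, …, uᵣ].

Consider an occurrence of k in C. Its argument f t is sealed, hence tame. By (N1), the normal form of (f t)θ is f nf(tθ). Tameness forces this to be f aⱼ for some j ≤ m, as required. ∎

**Theorem 5.5.** *If a library satisfies any one of map-id, map-map and fold-map, its signature is narrow.*

*Proof.* Combine Lemmas 5.1, 5.2 and 5.4. ∎

**Corollary 5.6 (Difference lists are optimal).** *A set of laws from Table 2 is satisfied by some list library if and only if it is contained in {unit, assoc}.*

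*Proof.* Proposition 2.2 gives one direction. Corollary 4.2 and Theorem 5.5 give the other. ∎

## 6 Scaling up to Other Datatypes

Allais et al. [5, §7] look forward to functor laws for all parametrized datatypes, and to monad laws for free monads. For finitary signatures we can say exactly when a library suffices.

**Functor laws.** The necessary condition of Theorem 5.5 is also sufficient.

**Theorem 6.1.** *A narrow signature has a library satisfying map-id, map-map and fold-map together. Any other signature has no library satisfying even one of them.*

*Proof.* Only the first claim remains. Every constructor appears in some tree.

If all widths are 0, no constructor has a parameter argument. Let L A be the W-type of trees, with its usual fold, and let map f be the identity.

Suppose that all widths lie between 1 and K. A constructor with q ≥ 1 and p + q ≥ 2 could be stacked to reach any width. So each constructor is either a *leaf*, with q = 0 and 1 ≤ p ≤ K, or a *wrapper*, with p = 0 and q = 1. Using finite types of constructor names, put

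L A = List Wrapper × Leaf × Aᴷ.

A leaf stores the empty list, its name and its arguments, padded with copies of the first. A wrapper adds its name to the list. The function map f applies f to the K components. The fold selects a leaf branch by case analysis, applies it to the relevant components, and runs the wrapper branches along the list. The defining equations and the three laws hold by βιη. ∎

Thus A + A × A can be programmed as a definitional functor, but 1 + A cannot.

**Monad laws.** The free monad on finitely many operations of finite arity has a constructor return, with p = 1 and q = 0, and a constructor with p = 0 for each operation. A *monad library* is a library for this signature with a polymorphic bind such that

return a >>= h ≡ h a,  op x₁ … x_q >>= h ≡ op (x₁ >>= h) … (x_q >>= h).

The ν-rules in question are x >>= return ≡ x and the associativity of bind.

**Corollary 6.2.** *If every operation is unary, some monad library satisfies both rules. Otherwise no monad library satisfies either.*

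*Proof.* Redefine map f x as x >>= (return ∘ f). The defining equations of map still hold. The first rule now gives map-id, and the second gives map-map. A nullary operation yields trees of widths 0 and 1, and an operation of arity at least two yields unbounded widths. In both cases Theorem 5.5 applies.

If every operation is unary, take L A = (List Op → List Op) × A and put

```
return a     = (id, a)
op (d, a)    = (λz. cons op (d z), a)
(d, a) >>= h = (d ∘ π₁ (h a), π₂ (h a))
```

The fold of (d, a) runs the operation branches along d nil, starting from the return branch at a. All the equations hold by βιη. ∎

## 7 Opportunities Outside the Hypotheses

Known representations escape Corollary 5.6 by each giving up one of its requirements.

**Leaving the universe.** The Church encoding takes

L A = Π(X : U). (A → X → X) → X → X,

with fold c n l = l X c n, map f l = λX c. l X (c ∘ f), and l ++ l′ = λX c n. l X c (l′ X c n). It satisfies both tables, but L A lies in the next universe.

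For fold-append, this gap between a representation and the targets of its fold is unavoidable. Suppose that a representation satisfies Table 1, and that its fold is polymorphic over a universe U containing its type Z of lists of units. Apply Theorem 4.1 to the constant family L = λA. Z, with Φ k x = λn. fold (λu. c (k a₁)) n x. The proof of Corollary 4.2 refutes fold-append as before.

**Giving up the equations of map.** The container representation [1] takes L A = Σ(m : ℕ). Fin m → A, where Fin (m + 1) = 1 + Fin m. Put map f (m, h) = (m, f ∘ h). Define fold c n (m, h) by passing m, c ∘ h and n to a recursive function which composes m endofunctions. Define ++ by a fold.

Then map-id, map-map and fold-map hold, as do the defining equations of fold and ++. Those of map fail, because f does not move into the case analysis performed by the constructors. Theorem 5.5 shows that no refinement repairs this.

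**Giving up the equations of append.** Represent lists as trees built from an empty tree, singletons and binary nodes, and let ++ be the node constructor. Then map-append and fold-append hold by computation, as do the defining equations of map and fold.

The equation [] ++ ys ≡ ys is lost, and we cannot recover the unit law on the other side either. Reading both + and ⊕ backwards in Theorem 4.1 shows that *unit, fold-append and the two defining equations of fold are already incompatible* for any L : U → U with a polymorphic fold.

## 8 Discussion

Within predicative intensional type theory, five of the seven ν-rules give the programmer something that no polymorphic library with the usual computation rules can. The same is true of the functor laws for almost every finitary datatype she is likely to declare. Extensions of conversion such as those of [5] and [15] cannot be replaced by encodings of this kind.

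Our proofs use polymorphism in an essential way, through the fresh type γ. They leave open whether the calculus of [5] could be interpreted by choosing an unrelated representation and fold at each closed type. Nor do they cover theories with η for sums, definitional proof irrelevance, or coercions which reduce by testing conversion, since Fact 2.1 does not describe their normal forms. Postulated univalence is also outside our scope, because it fails in the model. It would be useful to know whether any of these features brings one of the five laws within reach of a library.
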